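\documentclass[letterpaper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{cite}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Gs}{\mathcal{G}_{\mathrm{sh}}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\hl}{\widehat{\lambda}}
\newcommand{\oW}{\overline{W}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}

\title{\LARGE\bf How Much Does Spectrum Reuse Help\\ Peer-to-peer Aided Federated Learning?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
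In peer-to-peer aided federated learning (FedDec), agents average their models with their neighbors between server rounds. The benefit depends on the spectral gap of the averaging step, and the step is regarded as cheap because many short wireless links can be active at once. We ask how large the gap can be when transmissions interfere according to the standard SINR model. For $n$ agents at arbitrary positions in the plane, and for any links, weights and powers, we prove that a step using a constant number of time slots has gap $O((1+\log\min\{\Lambda,n\})/n)$, where $\Lambda$ is the ratio of the largest to the smallest power. A schedule that runs links of many lengths simultaneously attains this bound on grids and random placements. Averaging one random pair at a time already gives $1/(n-1)$. Spectrum reuse is therefore worth a factor $\Theta(\log n)$ with power control, and a constant factor without it. We obtain the sharp order for every eigenvalue and every number of slots. It follows that FedDec needs on the order of $n/\log n$ slots per round to halve the worst-case asymptotic error of FedAvg, and that smaller budgets are better spent on polling. The threshold falls to a constant if the data are unrelated to location, and to $\Theta(\sqrt n)$ for periodic schedules in which neighbors nearly swap their models.
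\end{abstract}

\section{Introduction}

In federated learning, a server trains a model on the data of $n$ agents by periodically averaging a few of their local models \cite{fedavg}. Costantini, Neglia and Spyropoulos \cite{feddec} proposed FedDec, where the agents also average with their neighbors, through a random symmetric doubly stochastic matrix $W$, after each of the $H$ local updates of a round. Their bound replaces a factor $H^2$ in the analysis of FedAvg by $\alpha H$, where $\alpha=\hl_2/(1-\hl_2)$ and $\hl_2$ is the second eigenvalue of $\E[WW^T]$. Later work refines the dependence on the network \cite{rodio}, and likewise takes the mixing matrices as given.

The case for FedDec rests on a physical premise. Uploads to the server must take turns on a shared channel, whereas short peer-to-peer links can reuse the spectrum. Indeed, $\Theta(n)$ short transmissions can fit in one time slot. However, $\alpha$ is small only if information travels far, and a long link interferes with many others. This raises a question: \emph{how small can $\alpha$ be for a given amount of spectrum, if the positions, links, weights and powers may all be chosen freely?}

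The closest earlier results are due to Vanka, Gupta and Haenggi \cite{vanka10,vanka11}, who analyzed consensus under interference on lattices and random placements. For random placements in dimension $d$ with a common communication range $r$, they showed that the speed per slot scales as $r^{2-d}$, so the range does not matter in the plane. They also studied the addition of a few long links. Boyd et al.\ \cite{boyd} showed that optimizing the weights does not change the order of the gap of a random geometric graph. These results evaluate particular families of networks, and leave open whether another design does better. A separate line of work optimizes links and weights under a communication budget \cite{matcha,nguyen}. We know of no earlier sharp limit that covers all placements, schedules and powers.

We determine this limit, and find that it lies a logarithmic factor above what a common range achieves. The starting point is that signal-to-interference ratios are preserved when the plane is mapped stereographically to a sphere, provided the powers are rescaled. This allows us to use the conformal methods of Hersch \cite{hersch} and Korevaar \cite{korevaar,gny}. Spielman and Teng \cite{st} used such methods for planar graphs and for graphs of discs with bounded overlap; see \cite{klpt} for higher eigenvalues of planar graphs. With power control, simultaneous links need not have bounded overlap, and this is the source of the logarithm.

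This paper makes four contributions.
\begin{itemize}
\item We bound every eigenvalue of $\E[WW^T]$ in terms of the number of slots and the power range, for every placement in the plane.
\item We give a multiscale schedule that attains all of these bounds at once on the grid. It also attains the optimal order of $\alpha$ on the random placements used in \cite{feddec}.
\item We determine the largest factor by which FedDec can reduce the asymptotic error of FedAvg, both for worst-case data and for data unrelated to location.
\item We show that the obstruction survives if the mixing matrices are dependent, as long as agents keep a constant weight on their own models. If that condition is also dropped, the threshold becomes $\Theta(\sqrt n)$ slots.
\end{itemize}

\section{System Model and the Multiscale Schedule}\label{sec:model}

There are $n\ge3$ agents at distinct points $p_1,\dots,p_n\in\R^2$. Agent $i$ has a cost $F_i:\R^d\to\R$, and $z^*$ minimizes $f=\frac1n\sum_iF_i$. Iteration $t$ of FedDec is
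\[
z_i\leftarrow\sum_{j}(W_t)_{ij}\bigl(z_j-\eta_t\nabla F_j(z_j)\bigr),\qquad \eta_t=\frac{2}{\mu(t+\gamma)},
\]
where $\gamma>0$ is fixed. A \emph{round} starts with all agents at the same point and consists of $H$ iterations. At its end, the server polls $K$ agents uniformly with replacement and broadcasts their average, which replaces all local models. We write $z^r$ for the model broadcast after $r$ rounds. FedAvg is the case $W_t=I$. We use exact gradients in order to isolate the error caused by heterogeneity.

\begin{assumption}\label{as:cost}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex, and $\norm{\nabla F_i(z^*)}\le\zeta$.
\end{assumption}

Communication follows the physical, or SINR, model \cite{gk}, with path-loss exponent $\nu>2$, threshold $\beta>0$ and noise $N_0\ge0$. In a \emph{slot}, each agent $i$ of a set $\T$ transmits its own model with a power $P_i>0$. An agent $j\notin\T$ \emph{decodes} $i$ if
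\begin{equation}\label{eq:sinr}
P_i\norm{p_i-p_j}^{-\nu}\ \ge\ \beta\Bigl(N_0+\sum_{l\in\T\setminus\{i\}}P_l\norm{p_l-p_j}^{-\nu}\Bigr).
\end{equation}
One transmission may be decoded by many agents. The only restriction on the powers is that within a slot $\max_iP_i/\min_iP_i\le\Lambda$, where $\Lambda\in[1,\infty]$.

A matrix $W$ is \emph{$B$-realizable} if it is symmetric, nonnegative and doubly stochastic, and there are $B$ slots such that, whenever $i\ne j$ and $W_{ji}>0$, agent $j$ decodes $i$ in one of them. Moving the weight of a failed link to the diagonal preserves this property, so link failures are covered.

\begin{assumption}\label{as:mix}
The matrices $W_t$ are independent copies of a random $B$-realizable matrix $W$.
\end{assumption}

A round then spends $S=BH$ slots on peer-to-peer traffic. We denote the eigenvalues of $\E[WW^T]$ by $1=\hl_1\ge\dots\ge\hl_n$.

We measure the \emph{asymptotic error} by $\limsup_{r}r\,\E\norm{z^r-z^*}^2$. Its \emph{worst case} is the supremum over all dimensions $d$ and all costs satisfying Assumption~\ref{as:cost}. The \emph{gain} $\G$ is the worst-case asymptotic error of FedAvg divided by that of FedDec, for the same $K$ and $H$. The \emph{shuffled gain} $\Gs$ is defined in the same way, except that the error is averaged over the $n!$ assignments of the costs to the agents before the supremum is taken. It models data that are unrelated to location.

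Our bounds are expressed through
\[
g(y)=1+\ln\min\{\Lambda,y\}\quad(y\ge1),\qquad
\Phi(x)=\begin{cases}x\,g(1/x),&0<x\le1,\\ 1,&x>1.\end{cases}
\]
The letters $c,C$ denote positive constants that depend only on $\nu$ and $\beta$ and may change from line to line. We use the elementary properties of $g$ and $\Phi$ in Fact~\ref{f:phi} without further mention.

Our constructions use two placements in $[0,1)^2$. The \emph{grid} consists of the $n=s^2\ge64$ points $(i/s,j/s)$ with $0\le i,j<s$; for it we set $J_0=\lfloor\log_2(s/4)\rfloor$. The \emph{random placement} consists of $n$ independent uniform points; for it we set $J_0=\lfloor\log_4(n/(16\ln n))\rfloor$. Statements about the random placement hold with probability at least $1-1/n$ once $n$ exceeds an absolute constant, and expectations are conditional on the placement.

A \emph{cell of level $j$} is a half-open dyadic square of side $2^{-j}$. A \emph{domino of level $j$} is the union of two such cells that share a side. For $B\ge2$, set
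\[
b=\min\{\lfloor B/2\rfloor,\lfloor n/4\rfloor\},\quad
J=\min\{J_0,\lfloor\log_4(n/b)\rfloor\},\quad
\tau=\frac{\nu+2}{2},\quad \omega=\frac{\nu-2}{4\nu},
\]
and $N=\min\{J,\,1+\lfloor\tau^{-1}\log_2\Lambda\rfloor\}$. Algorithm~\ref{alg} draws one mixing matrix, using $b$ frames of two slots each. Its constants $\kappa\ge1$, $\theta$ and $P_0$ are fixed in the proof of Lemma~\ref{l:multi}.

\begin{algorithm}[t]
\caption{Multiscale averaging step}\label{alg}
\begin{algorithmic}[1]
\FOR{each of the $b$ frames, each level $j\in\{J-N+1,\dots,J\}$ and each domino $D$ of level $j$, independently}
\STATE With probability $\theta$, propose a pair $(x,y)$ of agents drawn independently and uniformly from $D$
\ENDFOR
\STATE Mark a proposal of level $j$ if another proposal of the same frame, of a level $i\le j$, has an endpoint within distance $R_{ij}=\kappa\,2^{-i-\omega(j-i)}$ of one of its endpoints\label{st:a}
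\STATE Mark a proposal if it shares an endpoint with a proposal of another frame\label{st:b}
\STATE Delete all marked proposals, and those with $x=y$
\STATE Each remaining pair exchanges models in the two slots of its frame, with power $P_02^{-\tau j}$ if its level is $j$, and both agents adopt the average
\end{algorithmic}
\end{algorithm}

The guard distances and length-dependent powers are adapted from Halld\'orsson and Tonoyan \cite{ht}. Choosing gossip partners at all distance scales goes back to Kempe, Kleinberg and Demers \cite{kkd}.

\section{Convergence Analysis}

Our main result gives the best possible order of each eigenvalue.

\begin{theorem}\label{t:spec}
\textup{(a)} For every placement in the plane, Assumption~\ref{as:mix} implies
\[
1-\hl_k\le C\,\Phi(kB/n),\qquad 2\le k\le n .
\]
\textup{(b)} For every $B\ge2$ and every $\Lambda$, Algorithm~\ref{alg} produces $B$-realizable matrices with $1-\hl_k\ge c\,\Phi(kB/n)$. This holds for all $2\le k\le n$ on the grid, and for all $2\le k\le\sqrt n$ on the random placement.
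\end{theorem}

Taking $k=2$, the optimum over all placements and designs is, for $2\le B\le n$,
\[
1+\alpha=\Theta\Bigl(\frac{n}{B\,(1+\ln\min\{\Lambda,n/B\})}\Bigr).
\]
For comparison, averaging one uniformly random pair takes two slots, involves no spectrum reuse, and gives $1-\hl_2=1/(n-1)$ on any placement. Reuse improves on this by a factor of order $g(n)$ at best. Moreover, keeping $\alpha$ bounded as $n$ grows costs $\Omega(n)$ slots \emph{per iteration}, even with unlimited power control. Up to a constant, that is the cost of hearing from every agent in turn.

The next theorem concerns the error of FedDec itself, rather than an upper bound on it.

\begin{theorem}\label{t:gain}
There is $c_0=c_0(\nu,\beta)>0$ for which the following hold under Assumptions~\ref{as:cost} and~\ref{as:mix}.

\textup{(a)} If $B\le c_0n$, then on every placement
\[
\G\le\Bigl(1+C\,\frac{S\,g(n/B)}{n}\Bigr)^2 .
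\]
If also $B\ge2$, Algorithm~\ref{alg} achieves $\G\ge c\,(1+S\,g(n/B)/n)^2$ on the grid and on the random placement.

\textup{(b)} If $S\,g(H)\le c_0n$, then $\Gs\le C\,S\,g(H)$ on every placement. On the grid with $B=2$, Algorithm~\ref{alg} achieves $\Gs\ge c\,S\,g(H)$.
\end{theorem}

In particular, $S=o(n/\log n)$ slots leave the worst-case error within a factor $1-o(1)$ of that of FedAvg. The hard instance is mean estimation in $\R^3$, with local means that depend smoothly on position.

One might hope to avoid this limit by coordinating successive steps. This helps only if some agents keep very little weight on their own models.

\begin{theorem}\label{t:dep}
In place of Assumption~\ref{as:mix}, let each round use an independent copy of an arbitrary random sequence $(W_1,\dots,W_H)$ of $B$-realizable matrices.

\textup{(a)} If all diagonal entries are at least $\delta>0$, then $\G^{-1/2}\ge1-C\,S\,g(n)/(\delta n)$ on every placement.

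\textup{(b)} Without this condition, $\G^{-1/2}\ge1-C\,S/\sqrt n$ on every placement.

\textup{(c)} On the grid, with $\Lambda=1$ and a constant $B$, a deterministic sequence of period four achieves $\G\ge c\,S^2/n$.
\end{theorem}

The proofs rest on six lemmas, which are proved in Appendix~\ref{app:proofs}. For a vector or matrix $U$ with rows $u_1,\dots,u_n$, define the energy
\[
\En_W(U)=\langle U,(I-W)U\rangle=\tfrac12\sum_{i,j}W_{ij}\norm{u_i-u_j}^2 .
\]
For $q\in\R^2$ and $R>0$, the \emph{stereographic map} $\phi=\phi_{q,R}$ from the plane to the unit sphere is
\[
\phi(p)=\Bigl(\frac{2y}{\norm y^2+1},\ \frac{\norm y^2-1}{\norm y^2+1}\Bigr),\qquad y=\frac{p-q}{R}.
\]

\begin{lemma}\label{l:links}
Let $W$ be $B$-realizable, let $\phi$ be any stereographic map, and let $\rho_i=\max\{\norm{\phi(p_i)-\phi(p_j)}:W_{ji}>0\}$. Every set $A$ of $m\ge1$ agents satisfies
\[
\sum_{i\in A}\rho_i^2\le C\,m\,\Phi(B/m),\qquad \sum_{i\in A}\rho_i\le C\sqrt{Bm}.
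\]
\end{lemma}

The second inequality is a spherical form of the transport bound of Gupta and Kumar \cite{gk}. Because the constants do not depend on $\phi$, we can adapt $\phi$ to the placement. This produces vectors that no realizable matrix changes by much.

\begin{lemma}\label{l:test}
For every placement there exist the following objects, which do not depend on $W$.

\textup{(i)} A matrix $U\in\R^{n\times3}$ with unit rows and $\ones^TU=0$, such that every $B$-realizable $W$ satisfies
\[
\En_W(U)\le Cn\,\Phi(B/n),\qquad \sum_i\norm{(U-WU)_i}\le C\sqrt{Bn}.
\]

\textup{(ii)} For each $2\le k\le n$, a $k$-dimensional subspace of $\R^n$ on which $\En_W(u)\le C\,\Phi(kB/n)\norm u^2$ for every $B$-realizable $W$.
\end{lemma}

In the other direction, each level of Algorithm~\ref{alg} contributes the same order to the gap, and the levels can share slots. Let $\Pi_m$ be the orthogonal projection that averages a vector over each cell of level $m$. On any placement, we write $\Pi_0=\frac1n\ones\ones^T$.

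\begin{lemma}\label{l:multi}
On the grid and on the random placement, the matrix $W$ of Algorithm~\ref{alg} is $B$-realizable, satisfies $W^2=W$, and
\[
\E\,\En_W(u)\ge c\,\Phi(b4^m/n)\,\norm{u-\Pi_mu}^2
\]
for all $u\in\R^n$ and all $0\le m<J$. For the random placement we also require $4^m\le\sqrt n$.
\end{lemma}

\begin{lemma}\label{l:nash}
On the grid with $B=2$, independent matrices from Algorithm~\ref{alg} satisfy $\E\norm{W_h\cdots W_1-\Pi_0}_F^2\le Cn/(h\,g(h))$ for all $h\ge1$.
\end{lemma}

A routine stochastic approximation argument connects the mixing matrices to the error. It identifies the exact coefficient of the sampling term that appears in the upper bounds of \cite{feddec,rodio}.

\begin{lemma}\label{l:err}
In the setting of Theorem~\ref{t:gain} or~\ref{t:dep}, let $M=\frac1H\sum_{h=1}^HW_H\cdots W_h$. The worst-case asymptotic error of FedDec is $4\zeta^2/(3\mu^2K\G)$, and
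\[
\frac1\G=\sup_U\frac{\E\norm{MU}_F^2}{n},\qquad \frac1\Gs=\frac{\E\norm{M-\Pi_0}_F^2}{n-1}.
\]
The supremum is over all matrices $U$ with $n$ rows of norm at most one and $\ones^TU=0$.
\end{lemma}

The last lemma uses the exchange weights $i/(i+1)$ from perfect shuffling by lazy swaps \cite{ah}. It moves models ballistically, as in lifted Markov chains \cite{dhn} and geographic gossip \cite{dsw}.

\begin{lemma}\label{l:per}
On the grid, with $\Lambda=1$ and a constant $B$, there is a sequence of $B$-realizable matrices of period four in which any $4\sqrt n$ consecutive matrices have product $\Pi_0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:spec}]
(a) Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\oW=\E W$. Taking expectations in Lemma~\ref{l:test}(ii) and applying the Courant--Fischer theorem gives
\begin{equation}\label{eq:mean}
1-\lambda_k\le C\,\Phi(kB/n).
\end{equation}
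Since $I-W^2\preceq2(I-W)$, we have $1-\hl_k\le2(1-\lambda_k)$.

(b) Here $\E[WW^T]=\oW$, and the kernel of $\Pi_m$ has codimension $4^m$. Hence $1-\hl_k\ge c\,\Phi(b4^m/n)$ for every $m$ allowed in Lemma~\ref{l:multi} with $4^m<k$. Define $m_0$ by $4^{m_0}<k\le4^{m_0+1}$.

If $m_0<J$, take $m=m_0$. The claim follows from $4^{m_0}\ge k/4$ and $b\ge\min\{B,n\}/8$.

If $m_0\ge J$, take $m=J-1$. We then have $4^J\ge n/(64b)$. On the grid this follows from $4^{J_0}\ge n/64$. On the random placement it follows from $4^J<\sqrt n<4^{J_0}$, which forces $J=\lfloor\log_4(n/b)\rfloor$. Thus $1-\hl_k\ge c\,\Phi(1/256)$, which suffices because $\Phi\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:gain}]
By independence, $\E M=\sigma(\oW)$, where $\sigma(\lambda)=\frac1H\sum_{h=1}^H\lambda^h$.

(a) Take $U$ from Lemma~\ref{l:test}(i), so that $\En_{\oW}(U)\le n\varepsilon$ with $\varepsilon=C\Phi(B/n)$. For small $c_0$ we have $\varepsilon\le1/2$. Expanding $U/\sqrt n$ in eigenvectors of $\oW$ gives weights $w_k\ge0$ with $\sum_kw_k=1$ and $\sum_kw_k\lambda_k\ge1-\varepsilon$. The function $\lambda\mapsto\sigma(\max\{\lambda,0\})^2$ is convex, nondecreasing, and at most $\sigma(\lambda)^2$. Lemma~\ref{l:err} and two applications of Jensen's inequality give
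\[
\frac1\G\ge\frac1n\norm{\sigma(\oW)U}_F^2=\sum_kw_k\,\sigma(\lambda_k)^2\ge\sigma(1-\varepsilon)^2 .
\]
Put $x=\varepsilon/(1-\varepsilon)\le2\varepsilon$. Since $(1+x)^H\ge1+Hx$,
\[
\sigma(1-\varepsilon)=\frac{1-(1+x)^{-H}}{Hx}\ge\frac1{1+Hx}.
\]
This proves the upper bound, because $H\Phi(B/n)=S\,g(n/B)/n$.

For the lower bound, if $\ones^TU=0$ then $\E\norm{W_h\cdots W_1U}_F^2\le\hl_2^{\,h}\norm U_F^2$. Minkowski's inequality gives
\[
\G^{-1/2}\le\frac1H\sum_{h=1}^H\hl_2^{\,h/2}\le\min\Bigl\{1,\frac{2}{H(1-\hl_2)}\Bigr\},
\]
and we apply Theorem~\ref{t:spec}(b) with $k=2$.

(b) Let $x=c_1/(H\,g(H))$ with $0<c_1\le1$. Then $g(1/x)\le(2+\ln(1/c_1))\,g(H)$, so $H\Phi(x)\le c_1(2+\ln(1/c_1))$. By \eqref{eq:mean}, a small constant $c_1$ ensures that $1-\lambda_k\le1/(2H)$, and hence $\sigma(\lambda_k)\ge1/2$, for all
\[
2\le k\le y:=\frac{xn}{B}=\frac{c_1n}{S\,g(H)} .
\]
If $c_0\le c_1/4$, then $y\ge4$ and there are at least $y/2$ such indices. Jensen's inequality gives $1/\Gs\ge\frac1n\sum_{k\ge2}\sigma(\lambda_k)^2\ge y/(8n)$, which is the upper bound.

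For the lower bound, Lemma~\ref{l:nash} and Minkowski's inequality give
\[
\Gs^{-1/2}\le\frac CH\sum_{h=1}^H\frac1{\sqrt{h\,g(h)}}
\le\frac{C}{\sqrt{H\,g(H)}}\cdot\frac1H\sum_{h=1}^H\sqrt{\frac Hh\Bigl(1+\ln\frac Hh\Bigr)} .
\]
The last average is at most $\int_0^1\sqrt{(1+\ln(1/t))/t}\,dt<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dep}]
Take $U$ from Lemma~\ref{l:test}(i). For a product $A=W_H\cdots W_h$, let $\Delta=n-\langle U,AU\rangle\ge0$. By Lemma~\ref{l:err} and the Cauchy--Schwarz inequality, $\G^{-1/2}\ge\E\langle U,MU\rangle/n$. For (a) and (b) it is therefore enough to bound $\Delta/n$ for every such product.

(a) The diagonal condition gives $W_t\succeq(2\delta-1)I$, so $I-W_t^2\succeq2\delta(I-W_t)$. Set $U_{h-1}=U$ and $U_t=W_tU_{t-1}$. Telescoping, and then using $\norm{U-AU}_F^2\ge0$, we get
\[
\sum_{t=h}^H\En_{W_t}(U_{t-1})\le\frac{\norm U_F^2-\norm{AU}_F^2}{2\delta}\le\frac\Delta\delta .
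\]
The Cauchy--Schwarz inequality for the forms $I-W_t\succeq0$ gives
\[
\Delta=\sum_{t=h}^H\langle U,(I-W_t)U_{t-1}\rangle\le\sqrt{CHn\,\Phi(B/n)}\,\sqrt{\Delta/\delta}.
\]
Thus $\Delta/n\le CH\Phi(B/n)/\delta\le C\,S\,g(n)/(\delta n)$.

(b) We have $U-AU=\sum_{t=h}^HW_H\cdots W_{t+1}(U-W_tU)$. A doubly stochastic matrix does not increase the sum of the row norms. Hence $\Delta\le\sum_i\norm{(U-AU)_i}\le CH\sqrt{Bn}\le CS\sqrt n$.

(c) Use the sequence of Lemma~\ref{l:per}. If $\ones^TU=0$, at most $4\sqrt n$ of the $H$ terms of $MU$ are nonzero. Hence $\G\ge H^2/(16n)$.
\end{proof}

\section{Comparison with FedAvg}

Table~\ref{tab} collects the number of peer-to-peer slots per round needed to halve the error of FedAvg, as given by Theorems~\ref{t:gain} and~\ref{t:dep}. These counts apply whether or not the server uses the same band as the agents.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
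\caption{Slots per round needed for a gain of $2$. The lower bounds hold on every placement, and all are attained on the grid.}\label{tab}
\begin{tabular}{|l|l|c|c|}
\hline
Data & Mixing matrices & Common power & Unlimited power control\\ \hline
Worst case & i.i.d. & $\Theta(n)$ & $\Theta(n/\log n)$\\ \hline
Worst case & Any sequence with $W_{ii}\ge1/2$ & $\Theta(n)$ & $\Theta(n/\log n)$\\ \hline
Worst case & Any sequence & $\Theta(\sqrt n)$ & $\Theta(\sqrt n)$\\ \hline
Shuffled & i.i.d. & $\Theta(1)$ & $\Theta(1)$\\ \hline
\end{tabular}
\end{table}

If the band is shared and an upload takes one slot, the $S$ slots could instead be used to poll $S$ more agents. The break-even budget has order $n/g(n)$.

\begin{corollary}
Under Assumptions~\ref{as:cost} and~\ref{as:mix}, suppose that $K+S\le c\,n/g(n)$. On every placement, FedDec with $K$ polls and $S$ peer-to-peer slots has a strictly larger worst-case asymptotic error than FedAvg with $K+S$ polls. If instead $K=S\ge Cn/g(n)$, then on the grid and on the random placement, Algorithm~\ref{alg} with $B=2$ gives a strictly smaller one.
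\end{corollary}

\begin{proof}
By Lemma~\ref{l:err}, we must compare $\G$ with $1+S/K$. In the first case, Theorem~\ref{t:gain}(a) gives $\G\le(1+x)^2$ with $x=C'S\,g(n)/n$ for a constant $C'$. For small $c$ we have $x\le1$ and $3x<S/K$, so $\G\le1+3x<1+S/K$. In the second case, the lower bound $\G\ge H^2(1-\hl_2)^2/4$ from the proof of that theorem exceeds $2$ when $C$ is large.
\end{proof}

The comparison is very different for shuffled data. On the grid with $K=S$, Algorithm~\ref{alg} beats FedAvg with $2K$ polls by a factor of order at least $S\,g(H)$. Under a small budget, whether FedDec is worth its spectrum thus depends on whether nearby agents hold similar data.

\section{Conclusion}

We determined, up to constants, how fast the averaging step of FedDec can mix in a planar wireless network. Although a linear number of links can share a slot, together they raise the spectral gap only by a factor proportional to the power range in decibels, and never by more than $O(\log n)$. This is consistent with the per-iteration guarantee of \cite{feddec}, and shows what a small $\alpha$ in that guarantee costs.

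The results are scaling laws. We have not optimized the constants or run simulations, and the gains refer to the leading term of the error with exact gradients. The limits apply to symmetric doubly stochastic averaging with interference treated as noise. They do not apply to all protocols: aggregation along a tree, for example, takes only $O(\log n)$ slots with power control \cite{hm}. It remains open how the answer changes under fading, over-the-air computation, or the asymmetric mixing studied in \cite{nguyen}.

\appendix

\section{Useful Properties}

\begin{fact}\label{f:phi}
Let $\Phi_\infty$ denote $\Phi$ for $\Lambda=\infty$. Then $\Phi(x)=\min\{x(1+\ln\Lambda),\Phi_\infty(x)\}$. The function $\Phi$ is nondecreasing and $\Phi(x)/x$ is nonincreasing, so $\Phi(ax)\le a\Phi(x)$ for $a\ge1$. For $y'\ge y\ge1$,
\[
g(y')\le g(y)+\ln(y'/y)\le g(y)\bigl(1+\ln(y'/y)\bigr).
\]
\end{fact}

\begin{fact}\label{f:stereo}
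A stereographic map is injective, sends closed discs to spherical caps, and satisfies
\[
\norm{\phi(p)-\phi(p')}=w(p)\,w(p')\,\norm{p-p'},\qquad w(p)^2=\frac{2R}{R^2+\norm{p-q}^2}.
\]
The cap of points within Euclidean distance $a\le2$ of its pole has area $\pi a^2$. Hence a cap containing two points at distance $\rho$ has area at least $\pi\rho^2/4$. For $0<\rho\le2$, a maximal $\rho/2$-separated set yields a partition of the sphere into at most $64/\rho^2$ parts of diameter at most $\rho$.
\end{fact}

\begin{fact}[Hersch's centering \cite{hersch}]\label{f:hersch}
For $n\ge3$ distinct points, some stereographic map satisfies $\sum_i\phi(p_i)=0$.

To see this, let $\Psi(q,R)=\sum_i\ln\bigl((R^2+\norm{p_i-q}^2)/R\bigr)$, whose gradient is $-R^{-1}\sum_i\phi_{q,R}(p_i)$. Let $d_0$ be the least distance between two of the points. Every term of $\Psi$ is at least $\ln R$, and all but at most one are at least $\ln(d_0^2/(4R))$. So $\Psi\to\infty$, uniformly in $q$, as $R\to0$ or $R\to\infty$. Also $\Psi\to\infty$ as $\norm q\to\infty$ with $R$ in a compact subset of $(0,\infty)$. Therefore $\Psi$ has a minimizer, where its gradient vanishes.
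\end{fact}

\begin{fact}[{\cite[Corollary 3.2]{gny}; see also \cite[Proposition 2.1]{kokarev}}]\label{f:gny}
For an annulus $A=\{p:r\le\norm{p-q}<R\}$ with $0\le r<R$, write $2A=\{p:r/2\le\norm{p-q}<2R\}$. There is an absolute constant $c_*>0$ with the following property. For every non-atomic Borel measure on $\R^2$ of total mass $n$ and every integer $l\ge1$, there are annuli $A_1,\dots,A_l$, each of mass at least $c_*n/l$, such that the sets $2A_i$ are disjoint.
\end{fact}

\begin{fact}\label{f:sum}
If a set of points in the plane has pairwise distances at least $a$, and each point is at distance at least $R$ from $o$, then $\sum_p\norm{p-o}^{-\nu}\le CR^{-\nu}(1+R^2/a^2)$. Indeed, at most $(1+2^{l+2}R/a)^2$ of the points lie within $2^{l+1}R$ of $o$, and the resulting series over $l\ge0$ converges because $\nu>2$.
\end{fact}

\begin{fact}\label{f:reg}
On the grid and on the random placement, each cell of level $j\le J_0$ holds between $\frac12n4^{-j}$ and $2n4^{-j}$ agents. It suffices to check $j=J_0$. On the grid, a cell meets $s2^{-J_0}\pm1$ rows and columns, and $s2^{-J_0}\ge4$. On the random placement, a cell has mean count at least $16\ln n$, so by Chernoff bounds it fails with probability at most $2n^{-2}$, and there are at most $n/2$ cells.
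\end{fact}

\begin{fact}[Chung \cite{chung}]\label{f:chung}
If $\Delta_r\ge0$, $a\ge0$ and $\Delta_{r+1}\le\bigl(1-\frac{4+o(1)}r\bigr)\Delta_r+\frac{a+o(1)}{r^2}$, then $\limsup_rr\Delta_r\le a/3$. If the reverse inequality holds, then $\liminf_rr\Delta_r\ge a/3$.
\end{fact}

\section{Proofs of Lemmas}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{l:links}]
For each $i$ with $\rho_i>0$, choose a receiver $j(i)$ attaining the maximum, and assign $i$ to one slot in which $j(i)$ decodes $i$. Fix a slot, and let $\T'$ be the set of agents assigned to it. Dropping the noise and the other transmitters from \eqref{eq:sinr} gives
\begin{equation}\label{eq:plane}
\sum_{l\in\T'\setminus\{i\}}\frac{P_l}{P_i}\Bigl(\frac{\norm{p_i-p_{j(i)}}}{\norm{p_l-p_{j(i)}}}\Bigr)^{\nu}\le\frac1\beta,\qquad i\in\T'.
\end{equation}
Set $\widetilde P_l=P_l\,w(p_l)^\nu$, with $w$ from Fact~\ref{f:stereo}. The factor $w(p_{j(i)})$ cancels in each ratio, so \eqref{eq:plane} is the same as
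\begin{equation}\label{eq:sphere}
\sum_{l\in\T'\setminus\{i\}}\frac{\widetilde P_l}{\widetilde P_i}\Bigl(\frac{\rho_i}{\norm{\phi(p_l)-\phi(p_{j(i)})}}\Bigr)^{\nu}\le\frac1\beta .
\end{equation}

\emph{Arbitrary powers.} Fix $0<\rho\le2$ and partition the sphere as in Fact~\ref{f:stereo}. Suppose that one part contains the images of $a$ agents of $\T'$ with $\rho_i\ge\rho$, and let $i$ be the one with the least $\widetilde P_i$. Each other one satisfies $\norm{\phi(p_l)-\phi(p_{j(i)})}\le\rho+\rho_i\le2\rho_i$. So \eqref{eq:sphere} gives $a\le1+2^\nu/\beta$. Summing over parts and slots,
\[
\#\{i:\rho_i\ge\rho\}\le CB/\rho^2 .
\]
Since also $\rho_i\le2$, the $l$-th largest value of $\rho_i^2$ is at most $C\min\{1,B/l\}$. Summing over $l\le m$ gives $\sum_{i\in A}\rho_i\le C\sqrt{Bm}$ and $\sum_{i\in A}\rho_i^2\le Cm\,\Phi_\infty(B/m)$.

\emph{Bounded powers.} Split $\T'$ into at most $1+\log_2\Lambda$ classes, within each of which the powers $P_i$ differ by a factor of at most $2$. Let $D_i$ be the closed disc whose diameter is the segment from $p_i$ to $p_{j(i)}$. Suppose that $a$ discs of one class share a point, and let $D_i$ be the largest. Each other one satisfies $\norm{p_l-p_{j(i)}}\le2\norm{p_i-p_{j(i)}}$, so \eqref{eq:plane} gives $a\le a_0:=1+2^{\nu+1}/\beta$.

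The caps $\phi(D_i)$ of one class therefore have total area at most $4\pi a_0$. Each has area at least $\pi\rho_i^2/4$, so the class contributes at most $16a_0$ to $\sum_i\rho_i^2$. (This is the area argument of \cite{st}.) Summing over classes and slots gives $\sum_i\rho_i^2\le CB(1+\ln\Lambda)$. The smaller of the two bounds is at most $Cm\,\Phi(B/m)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:test}]
(i) Let $U$ have rows $\phi(p_i)$, with $\phi$ from Fact~\ref{f:hersch}. As $W$ is symmetric and stochastic, $\En_W(U)\le\frac12\sum_i\rho_i^2$ and $\norm{(U-WU)_i}\le\rho_i$. Apply Lemma~\ref{l:links} with $m=n$.

(ii) If $c_*n/(2k)<3$, then $\Phi(kB/n)\ge c$, and any subspace works because $\En_W(u)\le2\norm u^2$. Assume the contrary. Let $d_0$ be the least distance between two agents, and spread a unit mass uniformly on the disc of radius $d_0/100$ around each agent. Apply Fact~\ref{f:gny} with $l=2k$. Since the doubled annuli are disjoint, at least $k$ of them contain at most $n/k$ agents each. Keep $k$ of these.

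Fix a kept annulus $A$, with center $q$ and radii $r<R$. It meets at least $c_*n/(2k)\ge3$ of the small discs. At most one agent is closer than $d_0/2$ to $q$. For any other agent $i$, the radius of its disc is at most $\norm{p_i-q}/50$. Hence at least $c_*n/(3k)$ agents satisfy $0.9r\le\norm{p_i-q}\le1.1R$.

Let $\psi$ equal $1$ on $[0,1.1]$ and $0$ on $[2,\infty)$, and let $\chi$ equal $0$ on $[0,0.5]$ and $1$ on $[0.9,\infty)$, both interpolated linearly. Define
\[
u_i=\psi\bigl(\norm{p_i-q}/R\bigr)\,\chi\bigl(\norm{p_i-q}/r\bigr),
\]
omitting the second factor if $r=0$. Then $\norm u^2\ge c_*n/(3k)$, and $u$ is supported on the at most $n/k$ agents in $2A$.

The function $t\mapsto(t^2-1)/(t^2+1)$ is increasing on $[0,\infty)$, with derivative at least $8/25$ on $[0.5,2]$. The two factors of $u_i$ are therefore Lipschitz functions, with an absolute constant, of the third coordinates of $\phi_{q,R}(p_i)$ and $\phi_{q,r}(p_i)$. Let $\rho_i$ and $\rho_i'$ be the quantities of Lemma~\ref{l:links} for these two maps, with $\rho_i'=0$ if $r=0$. Then $|u_i-u_j|\le C(\rho_i+\rho_i')$ whenever $W_{ji}>0$. Every pair with $u_i\ne u_j$ has an endpoint in the support, so
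\[
\En_W(u)\le\sum_{i:\,u_i\ne0}\sum_jW_{ji}(u_i-u_j)^2\le C\,\frac nk\,\Phi(kB/n)\le C\,\Phi(kB/n)\norm u^2 .
\]
Here we used Lemma~\ref{l:links} and the fact that $m\Phi(B/m)$ is nondecreasing in $m$.

The $k$ vectors $u^{(1)},\dots,u^{(k)}$ obtained in this way have disjoint supports. For each pair $i,j$, at most two of them take different values at $i$ and $j$. Hence $\En_W(\sum_la_lu^{(l)})\le2\sum_la_l^2\,\En_W(u^{(l)})$, and their span is the required subspace.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:multi}]
The remaining pairs are disjoint, so $W$ is symmetric and doubly stochastic, and $W^2=W$.

\emph{Realizability.} In the first slot of a frame each $x$ transmits to its $y$, and in the second the roles are reversed. This uses $2b\le B$ slots and a power ratio of at most $2^{\tau(N-1)}\le\Lambda$. A link of level $j$ has length at most $\sqrt5\,2^{-j}$, so its received signal is at least $5^{-\nu/2}P_02^{(\nu-\tau)j}$.

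Fix its receiver and a level $i$, and put $l=|i-j|$. By line~\ref{st:a}, the interfering transmitters of level $i$ are at least $a=\kappa2^{-i}$ apart, and at least $R=\kappa2^{-\min\{i,j\}-\omega l}$ from the receiver. We have $R\le a$ if $i\le j$, and $R/a=2^{(1-\omega)l}$ if $i>j$. By Fact~\ref{f:sum}, their interference is at most
\[
C\kappa^{-\nu}P_0\,2^{(\nu-\tau)j}\times
\begin{cases}2^{-(\nu-\tau-\nu\omega)l},&i\le j,\\ 2^{-(\tau-2-(\nu-2)\omega)l},&i>j.\end{cases}
\]
Both $\nu-\tau-\nu\omega$ and $\tau-2-(\nu-2)\omega$ are at least $(\nu-2)/4$. The sum over $i$ is thus at most $C\kappa^{-\nu}$ times the signal, however many levels there are. Choose $\kappa=\kappa(\nu,\beta)\ge1$ with $C\kappa^{-\nu}\le1/(2\beta)$, and any $P_0>2\beta\,5^{\nu/2}N_0$. Then \eqref{eq:sinr} holds.

\emph{Survival.} An agent lies in at most four dominoes of level $i$, and each holds at least $n4^{-i}$ agents by Fact~\ref{f:reg}. In one frame, the expected number of proposals of level $i$ with that agent as an endpoint is therefore at most $8\theta4^i/n$. A disc of radius $R\ge2^{-J}$ meets at most $16R^24^J$ cells of level $J$, so it holds at most $32nR^2$ agents.

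Condition on a given proposal of level $j$ and on its endpoints. The other proposals are independent of it. Since $R_{ij}\ge2^{-J}$ and $b4^J\le n$, the probability that line~\ref{st:a} or~\ref{st:b} marks it is at most
\[
\sum_{i\le j}64nR_{ij}^2\cdot\frac{8\theta4^i}{n}+2b\sum_{i\le J}\frac{8\theta4^i}n
\le\frac{512\,\kappa^2\theta}{1-4^{-\omega}}+22\,\theta .
\]
Choose $\theta=\theta(\nu,\beta)$ so that the right side equals $1/2$.

Let $\Var_D(u)$ be the variance of $u$ at a uniformly random agent of $D$. Since $\En_W(u)$ is the sum of $\frac12(u_x-u_y)^2$ over the remaining pairs,
\begin{equation}\label{eq:levels}
\E\,\En_W(u)\ge\frac{b\theta}2\sum_{j=J-N+1}^J\ \sum_{D\text{ of level }j}\Var_D(u).
\end{equation}

\emph{Contribution of one level.} Fix $j>m$ and a cell $Q$ of level $m$. Its cells of level $j$ form an $\ell\times\ell$ grid, with $\ell=2^{j-m}\ge2$. Let $\bar u_X$ be the mean of $u$ on such a cell $X$, and let $\tilde u$ be the unweighted average of these means. The Laplacian of this grid has spectral gap $4\sin^2(\pi/(2\ell))\ge4/\ell^2$. Hence
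\[
\sum_{x\in Q}(u_x-\tilde u)^2\le2n4^{-j}\Bigl(\sum_X\Var_X(u)+\frac{\ell^2}4\sum_{X\sim X'}(\bar u_X-\bar u_{X'})^2\Bigr).
\]
Each half of a domino $D=X\cup X'$ holds between $1/5$ and $4/5$ of its agents, so
\[
\Var_D(u)\ge\tfrac4{25}\bigl(\Var_X(u)+\Var_{X'}(u)+(\bar u_X-\bar u_{X'})^2\bigr).
\]
Every cell $X$ belongs to a domino inside $Q$, and $\ell^2/4\ge1$. Combining the two displays and summing over $Q$ gives
\[
\norm{u-\Pi_mu}^2\le4n\,4^{-m}\sum_{D\text{ of level }j}\Var_D(u).
\]

\emph{Sum over levels.} The sum in \eqref{eq:levels} contains $\min\{N,J-m\}$ levels $j>m$. With $v=b4^m/n\in[1/n,1]$, we obtain
\[
\E\,\En_W(u)\ge c\,v\,\min\{1+\ln\Lambda,\,J-m\}\,\norm{u-\Pi_mu}^2 .
\]
It remains to check that $J-m\ge c(1+\ln(1/v))$. If $4^J\ge n/(64b)$, this follows from $J-m\ge\max\{1,\log_4(1/(64v))\}$. Otherwise the placement is the random one and $J=J_0$. Then $4^m\le\sqrt n$ gives $J-m\ge c\ln n$, which again suffices.
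\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:nash}]
We follow the spectral profile method \cite{gmt}. Fix an agent $i$. Let $u_h=W_h\cdots W_1e_i$, which is a probability vector, and let $a_h=\E\norm{u_h-\Pi_0u_h}^2\le1$. Each $W_t$ is an orthogonal projection, so $a_{h+1}=a_h-\E\,\En_{W_{h+1}}(u_h)$. We may assume that $a_h>0$.

Let $m$ be the largest integer in $[0,J-1]$ with $4^{m+1}\le na_h$, or $m=0$ if there is none. Since $4^J\ge n/64$, in every case $4^m/n\ge a_h/256$. We also have $\E\norm{u_h-\Pi_mu_h}^2\ge a_h/2$. This is immediate for $m=0$. For $m>0$ it follows from $\norm{\Pi_mu_h}^2\le2\cdot4^m/n\le a_h/2$, by Fact~\ref{f:reg}.

Lemma~\ref{l:multi} now gives $a_{h+1}\le a_h(1-c\,\Phi(a_h))$. So $y_h=1/a_h$ satisfies $y_{h+1}\ge y_h+c\,g(y_h)$. As $g\ge1$, we first get $y_h\ge1+ch$. Substituting this back gives $y_h\ge c\sum_{t<h}g(1+ct)\ge c\,h\,g(h)$, where the last step keeps only the terms with $t\ge(h-1)/2$. Summing the resulting bound on $a_h$ over $i$ proves the lemma.
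\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:err}]
Fix the costs. In this proof, constants in $O(\cdot)$ may depend on everything except $r$ and the random choices. Consider the round that starts from $z^r$. Let $e=\norm{z^r-z^*}$ and $\eta=\eta_{rH+1}$, so that $\mu H\eta=2/r+O(r^{-2})$. All stepsizes of the round equal $\eta+O(\eta^2)$. Let $D$ and $D_*$ have rows $\nabla F_i(z^r)$ and $\nabla F_i(z^*)$. Then $D=D_*+O(e)$ and $\ones^TD_*=0$.

By smoothness and induction over the $H$ iterations, all local models stay within $O(\eta(1+e))$ of $z^r$. The matrix of local models just before the poll is therefore
\[
X=\ones(z^r)^T-H\eta\,MD+O(\eta^2(1+e)).
\]
Its mean row is $\bar x=z^r-H\eta\nabla f(z^r)+O(\eta^2(1+e))$. Once $H\eta\le1/L$, this gives
\begin{align}
\norm{\bar x-z^*}&\le(1-\mu H\eta)\,e+O(\eta^2(1+e)),\label{eq:contr}\\
X-\ones\bar x^T&=-H\eta\,MD_*+O(\eta e+\eta^2).\notag
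\end{align}
Polling with replacement gives
\[
\E\bigl[\norm{z^{r+1}-z^*}^2\mid X\bigr]=\norm{\bar x-z^*}^2+\frac1{Kn}\norm{X-\ones\bar x^T}_F^2 .
\]
Let $\Delta_r=\E e^2$ and $a=4\,\E\norm{MD_*}_F^2/(\mu^2Kn)$. We obtain
\[
\Delta_{r+1}\le\Bigl(1-\frac4r\Bigr)\Delta_r+\frac a{r^2}+O\bigl(r^{-2}\Delta_r+r^{-2}\sqrt{\Delta_r}+r^{-3}\bigr).
\]
Since $r^{-2}\sqrt{\Delta_r}\le r^{-3/2}\Delta_r+r^{-5/2}$, Fact~\ref{f:chung} gives $\limsup_rr\Delta_r\le a/3$.

The matrix $D_*/\zeta$ is admissible in the supremum. Conversely, given an admissible $U$, take $F_i(z)=\frac\mu2\norm{z+\zeta u_i/\mu}^2$. Then $D_*=\zeta U$, and \eqref{eq:contr} holds with equality, so $r\Delta_r\to a/3$. The worst-case asymptotic error is thus
\[
\frac{4\zeta^2}{3\mu^2K}\,\sup_U\frac{\E\norm{MU}_F^2}n .
\]
For FedAvg we have $M=I$, and the supremum equals $1$. This proves the formula for $\G$.

Finally, a uniformly random permutation matrix $P$ satisfies $\E[PUU^TP^T]=\frac{\norm U_F^2}{n-1}(I-\Pi_0)$ when $\ones^TU=0$. We have $M(I-\Pi_0)=M-\Pi_0$, and the largest admissible value of $\norm U_F^2$ is $n$. This proves the formula for $\Gs$.
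\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:per}]
First consider a path with nodes $1,\dots,s$. When edge $i=\{i,i+1\}$ is used, each endpoint puts weight $1/(i+1)$ on its own value and $i/(i+1)$ on the other. At time $t=1,\dots,2s-3$, use all edges with $i\equiv t\pmod2$. We claim that all values end up equal.

Assign the use of edge $i$ at time $t$ to group $k=(t+i)/2$. If two operations share a node, the later one is in the same or a later group. Operations on disjoint nodes commute, so we may execute the groups one after another. For $k\le s-1$, group $k$ uses the edges $\min\{2k-1,s-1\},\dots,1$ in decreasing order.

Suppose that nodes $1,\dots,k$ hold a common value $y$ before group $k$, which is trivially true for $k=1$. The edges $i>k$ do not touch these nodes. After those edges are used, write the value at node $k+1$ as $y+(k+1)a$. Edge $i$ turns the values $(y,\,y+(i+1)a)$ into $(y+ia,\,y+a)$. Applying this for $i=k,\dots,1$ leaves nodes $1,\dots,k+1$ with the common value $y+a$. The claim follows by induction. As the matrices are doubly stochastic, any $2s-2$ consecutive steps of the alternating schedule compute the exact average.

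On the grid, cycle through the odd horizontal, odd vertical, even horizontal and even vertical edges, with these weights. Horizontal and vertical steps act on different tensor factors of $\R^s\otimes\R^s$, so they commute. Any $4s$ consecutive steps therefore have product $\Pi_0$.

To realize a step, color the agents by their two grid indices modulo an integer $l\ge2$. Give each color one slot, with a common power. By Fact~\ref{f:sum}, the interference at a grid neighbor of a transmitter is at most $C(l-1)^{-\nu}$ times the signal. So \eqref{eq:sinr} holds for a constant $l$ and a large enough power, and $B=l^2$ suffices.
\end{proof}

\end{document}
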